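# SOLVING AN INTEGER PROGRAM WITH ONE BOUNDING FORM AND ONE ADDITIONAL VARIABLE

Claude

*Autonomous unpublished manuscript*

**Form of the Problem.** We consider the problem

$$\text{(1)}\qquad \text{Minimize } wb \quad\text{subject to}\quad wA\ge c,\quad 0\le w\le u,\quad w \text{ integer}.$$

Here $w$ is a row vector with $m$ components, $A$ is $m\times n$, all data are integers, and every $u_i\ge1$. The binary length of the data is $L$. Replacing $w_i$ by $u_i-w_i$ where necessary, we take $b\ge0$, and if $b=0$ we minimize $w_1$ instead. The upper bounds are no real restriction, since a feasible problem with $b\ge0$ has an optimal solution of polynomial length [16, §17.1].

Glover's all-integer algorithm [11] works in *passes*. A pass changes variables until some of the constraints have exactly one positive coefficient each. These constraints make up a *bounding form*, and lower bounds on the variables are then escalated until the form is satisfied. Glover's convergence theorem (his Lemma 10) says that finitely many passes suffice, provided that an optimum exists and no violated constraint is neglected forever. He asks for theorems on the existence of useful bounding forms, and on the transformations that produce them. He also suggests admitting nonnegative combinations of the constraints.

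We admit these combinations and prove the following.

1. After one variable is adjoined, every problem (1) can be converted in polynomial time into a single bounding form. **One pass** then finds an optimum or proves infeasibility, in whatever order the violated constraints are treated (Theorem 1).
2. For 0–1 problems, and for $m\le2$, no additional variable is needed (Theorem 2).
3. In general the additional variable is necessary. Without it, one pass can fail for every $m\ge3$, and for $m=8$ some problems need $\Omega(L)$ passes under every rule of choice (Theorem 3).

These results concern the existence and number of bounding forms. The escalation inside the single pass may take exponentially many steps, and we claim no improvement in the running time of integer programming. Appendix II compares the results with earlier work.

**Tools of the Algorithm.** We write all inequalities with the sign $\ge$ and use four notions.

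1. An inequality is *Horn* if it has at most one positive coefficient. Those with exactly one are the columns of a bounding form. Those with none serve as tests of infeasibility.
2. A *derivative constraint* is an inequality implied by the given constraints over the real numbers.
3. A substitution $w=yR$ is *admissible* if $R$ is unimodular, $R^{-1}\ge0$ and $Rb\ge0$. The new variables then satisfy $0\le y\le Y$, where $Y=uR^{-1}$.
4. A *complete bounding form* consists of an admissible substitution and a system $yB\ge d$ of Horn derivative constraints with integer data. The system must include $0\le y\le Y$, and its integer solutions must correspond exactly to the feasible solutions of the problem.

The additional variable $z$ has cost zero and bounds $0\le z\le0$, so it does not change the problem. Its use is that a multiple of either bound can be added to any other constraint.

Proofs are collected in Appendix I.

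## I. The Elemental Transformations

Subtracting $h\ge0$ times row $s$ of the tableau from row $r$ replaces the variable $w_s$ by $w_s+hw_r$. We call this a *row subtraction*. Apart from reindexing, Theorem 1 needs no other transformation.

**Lemma 1.** *Row subtractions and reindexing bring (1), in polynomial time, to the form*

$$\text{(2)}\qquad \text{Minimize } x_1\quad\text{subject to}\quad xa_j\ge c_j\ \ (j=1,\dots,n'),\quad 0\le x\le U,\quad x\text{ integer},$$

*with $m$ variables, $n'\le n+2m$, and every $U_i\ge1$. The original objective is a positive multiple of $x_1$.*

Now adjoin $z$, put $M=2+U_1+\dots+U_m$, and define

$$\text{(3)}\qquad y_1=x_1,\qquad y_k=My_{k-1}+x_k\ \ (k=2,\dots,m),\qquad y_0=z+y_m-(y_1+\dots+y_{m-1}).$$

Thus $y_k$ is the number whose digits in base $M$ are $x_1,\dots,x_k$.

**Lemma 2.** *The substitution (3) is admissible and is a product of $2m-1$ row subtractions. Moreover,*

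$$\text{(4)}\qquad z=y_0+y_1+\dots+y_{m-1}-y_m,$$

$$\text{(5)}\qquad (M-1)z+x_1+\dots+x_m=(M-1)y_0-(M-2)y_m .$$

Identity (5) is the rule of casting out nines, in base $M$.

## II. The Bounding Form and the Bound Escalation Method

By (4), the constraint $-z\ge0$ has one positive coefficient, and all its other coefficients are strictly negative. Adding a large multiple of it to any constraint therefore makes that constraint Horn. The altered constraint is weaker when $z<0$, and the bound $z\ge0$ is not Horn in general. Identity (5) supplies a Horn inequality that excludes $z<0$ at integer points.

Let $\alpha\ge1$ be the largest absolute value among the $c_j$ and the entries $a_{ij}$ of the $a_j$, or $1$ if these all vanish. Put $\lambda=(M+1)\alpha$. Together with $0\le y\le Y$, take the following columns.

| | In terms of $x,z$ | In terms of $y$ |
|---|---|---|
| (a) | $x_i\ge0\quad(i\ge2)$ | $y_i-My_{i-1}\ge0$ |
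| (b) | $-x_i\ge-U_i\quad(i\ge2)$ | $My_{i-1}-y_i\ge-U_i$ |
| (c) | $-z\ge0$ | $y_m-y_0-\dots-y_{m-1}\ge0$ |
| (d) | $(M-1)z+\sum_i x_i\ge0$ | $(M-1)y_0-(M-2)y_m\ge0$ |
| (e) | $xa_j-\lambda z\ge c_j$ | $(\lambda+a_{mj})y_m-\lambda y_0-\sum_{i=1}^{m-1}(\lambda+Ma_{i+1,j}-a_{ij})y_i\ge c_j$ |

**Lemma 3.** *These columns are a complete bounding form for (2) with $z$ adjoined.*

On a system $yB\ge d$ with columns $B_j$, we run Glover's bound escalation method as follows.

1. Set $\ell=0$.
2. If $\ell B\ge d$, stop with $\ell$. If $\ell$ violates a column with no positive entry, stop and report infeasibility.
3. Otherwise choose any violated column $j$, and let $B_{kj}$ be its positive entry. Increase $\ell_k$ by $\lceil(d_j-\ell B_j)/B_{kj}\rceil$ and return to 2.

Each execution of instruction 3 is a *step*. The next lemma is essentially Lemma 5 of [11], with a stopping test added.

**Lemma 4.** *On a complete bounding form the method stops after at most $1+\sum_kY_k$ steps, under any choices. It reports infeasibility exactly when the problem is infeasible. Otherwise $\ell R$ is an optimal solution.*

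## III. Convergence to Optimality in One Pass

**Theorem 1.** *Adjoin the variable $z$ to any problem (1). In time polynomial in $L$, using row subtractions, reindexing and derivative constraints, one can construct a complete bounding form with $m+1$ rows and $O(m+n)$ columns.*

*One application of the bound escalation method to this form finds an optimal solution or proves that none exists, for every order of treating the violated columns. It takes at most $2^{\mathrm{poly}(L)}$ steps, and all numbers that occur have polynomial length.*

Neither hypothesis of Glover's convergence theorem is needed. His lexicographic condition on the tableau can also be maintained. List the columns $-y\ge-Y$ directly after the negated objective column. The final rows are then lexicographically negative. So are all earlier rows, each of which is a nonzero nonnegative combination of the final ones.

**Theorem 2.** *If $m\le2$, or if $u=(1,\dots,1)$, then (1) has a complete bounding form without any additional variable. It can be constructed in polynomial time, and one pass solves the problem.*

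For 0–1 problems the substitution is admissible, but we do not assert that it is a product of row subtractions alone.

Theorem 1 has two consequences outside Glover's algorithm.

**Corollary 1.** *Suppose that the least integer solution of a Horn system in $k$ bounded variables can be found, or shown not to exist, in time $T(k)$ times a polynomial in the input length. Then (1) can be solved in time $T(m+1)\,\mathrm{poly}(L)$.*

**Corollary 2.** *Fix the box $0\le x\le U$. There are $m+1$ integer linear forms $f_0,\dots,f_m$, depending only on $U$, with the following property. For every problem (2), a sequence of Chvátal–Gomory cuts of the form $f_k(x)\ge\ell_k$ proves the optimal bound on $x_1$ or proves infeasibility. If $m\ge2$ and every $U_i\ge2$, no $m$ forms have this property.*

## IV. Rules of Choice

We now show that no rule of choice can replace the additional variable. For this purpose we allow a pass much more freedom than it has in [11].

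Let $Q$ be the polyhedron defined by the constraints of (1) and all inequalities found so far. A *general pass* does the following.

1. It chooses any unimodular $m\times m$ matrix $R$ with $Rb\ge0$.
2. It chooses any finite system of inequalities that are valid on $Q$ and Horn in $y=wR^{-1}$.
3. It adds to $Q$ any finite set of inequalities satisfied by all integer solutions of that system.

A feasible problem counts as solved once the minimum of $wb$ over $Q$ equals the integer optimum.

A pass of Glover's algorithm is a general pass, with or without derivative constraints. Indeed, his transformations keep the objective column nonnegative, the current lower bounds are valid on $Q$, and the new bounds hold for all integer solutions of the bounding form.

**Theorem 3.** *Suppose that no variable is adjoined.*

*(i) For every $m\ge3$ there is a feasible problem (1) that no single general pass solves.*

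*(ii) For every $H=16^k$, $k\ge1$, there is a feasible problem (1) with eight variables, 66 constraints besides the bounds, and length $L=\Theta(\log H)$ that cannot be solved in $k$ general passes.*

Hence the least number of additional variables that permits every $m$-variable problem to be solved in one pass is **zero for $m\le2$ and one for $m\ge3$**. On the problems of part (ii), one additional variable reduces the number of passes from $\Omega(L)$ to one.

## V. A Specific Algorithm and an Example Problem

For the form of Section II, take at each step the first violated column in this order: (b), then (a) by increasing $i$, then (d), then (e).

**Lemma 5.** *With this rule the pass takes at most $4\prod_i(U_i+1)$ steps, whatever the coefficients $a_j$ and $c_j$.*

The proof shows that this rule scans the box in lexicographic order. As an example, we minimize $x_1$ over $x\in\{0,1\}^3$ subject to

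$$x_1+2x_2-2x_3\ge1,\qquad x_1-2x_2+2x_3\ge-1.$$

Here $M=5$, $\lambda=12$ and $Y=(24,1,6,31)$. Omitting the bounds on $y$, the form is as follows.

| | cost | (a) | (a) | (b) | (b) | (c) | (d) | (e) | (e) |
|---|---|---|---|---|---|---|---|---|---|
| $y_0$ | 0 | 0 | 0 | 0 | 0 | −1 | **4** | −12 | −12 |
| $y_1$ | 1 | −5 | 0 | **5** | 0 | −1 | 0 | −21 | −1 |
| $y_2$ | 0 | **1** | −5 | −1 | **5** | −1 | 0 | 0 | −24 |
| $y_3$ | 0 | 0 | **1** | 0 | −1 | **1** | −3 | **10** | **14** |
| $d$ | | 0 | 0 | −1 | −1 | 0 | 0 | 1 | −1 |

Starting from $\ell=0$, the escalation reaches $(1,0,0,1)$, $(4,0,1,5)$, $(5,0,1,6)$ and $(19,1,5,25)$ after 2, 6, 8 and 14 steps. The last vector satisfies every column and gives the optimum $x=(1,0,0)$.

Two questions remain open. We do not know whether the number of passes without an additional variable can be unbounded for $3\le m\le7$. Nor do we know whether other complete bounding forms give short escalations on useful classes of problems.

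## APPENDIX I

Throughout, $\mathbf 1$ denotes a vector of ones and $e_i$ a unit vector.

**Proof of Lemma 1.** Apply the Euclidean algorithm to $b_1$ and $b_2$, then to the surviving entry and $b_3$, and so on. Each division is a row subtraction. After reindexing, the objective column is $\gcd(b)\,e_1$.

Each of the $m-1$ runs acts by a unimodular $2\times2$ matrix. This matrix and its inverse have entries of absolute value at most $\max_i b_i$. So the total transformation $R_0$ and its inverse have polynomial length, and $R_0^{-1}\ge0$.

The variables $x=wR_0^{-1}$ satisfy $0\le x\le U$, where $U=uR_0^{-1}$, and every $U_i\ge1$. We list the original constraints and bounds, written in $x$, as the inequalities $xa_j\ge c_j$. ∎

**Proof of Lemma 2.** We have $y_k=\sum_{i\le k}M^{k-i}x_i$ for $k\ge1$. Hence $y_0=z+\sum_i\kappa_ix_i$, where

$$\kappa_i=M^{m-i}-\frac{M^{m-i}-1}{M-1}\ge1 .$$

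First subtract $\kappa_i$ times the row of $z$ from row $i$, for $i=1,\dots,m$. This replaces $z$ by $y_0$. Then, for $k=2,\dots,m$ in turn, subtract $M$ times row $k$ from row $k-1$. This replaces $x_k$ by $y_k$. The objective remains $y_1$, so the substitution is admissible.

Identity (4) restates the definition of $y_0$. Summing $x_1=y_1$ and $x_k=y_k-My_{k-1}$ gives

$$x_1+\dots+x_m=y_m-(M-1)(y_1+\dots+y_{m-1}).$$

Adding $M-1$ times (4) gives (5). ∎

**Proof of Lemma 3.** The two versions of each column agree by (3), (4) and (5). The first version shows that each column is a derivative constraint. The second shows that it is Horn, because $\lambda+Ma_{i+1,j}-a_{ij}\ge\lambda-(M+1)\alpha=0$. In particular, every feasible solution satisfies all the columns.

Conversely, let $y$ be an integer solution of the system, so that $x$ and $z$ are integral. Columns (a) and (b), with $0\le y_1\le Y_1=U_1$, give $0\le x\le U$. Thus $\sum_ix_i\le M-2$, and (d) gives

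$$z\ge-\frac{M-2}{M-1}>-1 .$$

With (c), this forces $z=0$. The columns (e) now say that $x$ is feasible. ∎

**Proof of Lemma 4.** We claim that $\ell\le y$ at all times, for every integer solution $y$. This is true at the start. If it holds before a step on column $j$, then

$$d_j\le yB_j\le\ell B_j+(y_k-\ell_k)B_{kj}.$$

Since $y_k-\ell_k$ is an integer, it is at least the increment, and the claim persists.

If $\ell$ violates a column with no positive entry, so does every $y\ge\ell$, and the problem is infeasible. If $\ell$ satisfies all columns, it is the least integer solution, and it is optimal because $Rb\ge0$.

Every step raises $\sum_k\ell_k$ by at least one, and the method stops as soon as $\ell\le Y$ fails. This gives the bound on the number of steps. ∎

**Proof of Theorem 1.** Combine Lemmas 1–4. The numbers $U_i$, $M$, $\lambda$, $\kappa_i$ and $Y_k$ have polynomial length, and so do all entries of $B$ and $d$. Before each step we have $0\le\ell\le Y$, so the increments have polynomial length as well. ∎

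**Proof of Theorem 2.** The case $m=1$ is immediate. For $m=2$, pass to (2) and put $y_1=x_1$, $y_2=\alpha x_1+x_2$. Then

$$xa_j=(a_{1j}-\alpha a_{2j})y_1+a_{2j}y_2 .$$

If the second coefficient is positive, the first is not. So every constraint is Horn, and the bounds on $x$ are Horn too.

Now let $m\ge3$ and $u=\mathbf 1$. Reindex so that $b_1>0$. Put $p=m-1$, and write $w'=(w_2,\dots,w_m)$. The map $w\mapsto w'$ is one-to-one on the lattice $\Lambda=\{w\in\mathbb Z^m:wb=0\}$. Its image $\Lambda'$ contains $b_1\mathbb Z^p$.

*A basis of $\Lambda'$.* The vectors $C_i=b_1(pe_i-\mathbf 1)$, $i=1,\dots,p$, lie in $\Lambda'$ and sum to zero. The first $p-1$ of them are independent. The Hermite normal form, which is computable in polynomial time [16, Ch. 5], gives a basis $V_1,\dots,V_p$ of $\Lambda'$ such that $C_i$ is an integer combination of $V_1,\dots,V_i$ for each $i<p$. Put $\nu=\sum_i\|V_i\|_\infty$ and $N=p\nu+1$, and define

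$$S_i=NC_i+V_{i+1}\quad(i<p),\qquad S_p=\pm V_1-(S_1+\dots+S_{p-1}).$$

The vectors $V_1,S_1,\dots,S_{p-1}$ arise from $V_1,\dots,V_p$ by a unit triangular change. Hence $S_1,\dots,S_p$ is a basis of $\Lambda'$ for either sign. Choose the sign so that the matrix $S$ with these rows has positive determinant.

For every $i\le p$, the entries of $S_i-NC_i$ are at most $\nu$ in absolute value. So all off-diagonal entries of $S$ are strictly negative. The leading block of order $p-1$ has row sums at least $Nb_1-(p-1)\nu>0$. It is therefore strictly diagonally dominant with positive diagonal, and its principal minors are positive.

A matrix with nonpositive off-diagonal entries and positive leading principal minors has a nonnegative inverse [1, Ch. 6, Theorem 2.3]. Hence $S^{-1}\ge0$. The integer column $g=(\det S)S^{-1}\mathbf 1$ satisfies $g>0$ and $Sg>0$.

*The substitution.* Let $r_2,\dots,r_m\in\Lambda$ be the vectors that project to $S_1,\dots,S_p$. Choose an integer vector $r_1$ with $r_1b=\gcd(b)$. By adding a multiple of the element of $\Lambda$ that projects to $-b_1\mathbf 1$, we make every component of $r_1'$ negative.

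The matrix $R$ with rows $r_1,\dots,r_m$ is unimodular, and $Rb=\gcd(b)\,e_1$. If $w=yR\ge0$, then $y_1=wb/\gcd(b)\ge0$ and $y'=(w'-y_1r_1')S^{-1}\ge0$. So $R$ is admissible.

*The columns.* Put

$$\varphi_1(w)=(\mathbf 1-w')g,\qquad \varphi_j(w)=w_j\quad(j=2,\dots,m).$$

Each $\varphi_j\ge0$ is a derivative constraint. By the sign patterns of $S$, $Sg$ and $r_1'$, the coefficient of $y_k$ in $\varphi_j$ is a negative integer whenever $k\ne j$.

Write the constraints of (1), bounds included, as $\psi(w)\ge0$. Let $\mu$ be the largest absolute value of a coefficient of any $\psi$ in the variables $y$. Take the columns

$$0\le y\le Y,\qquad \varphi_j\ge0,\qquad \psi+\mu\varphi_j\ge0\qquad\text{for all }j\text{ and }\psi .$$

They are Horn derivative constraints of polynomial total length.

At an integer solution of this system we have $w'\ge0$. Either some component of $w'$ is zero, or $w'\ge\mathbf 1$, in which case $\varphi_1=0$. So some $\varphi_j$ vanishes, and therefore every $\psi$ is nonnegative. The form is complete, and Lemma 4 applies. ∎

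**Proof of Corollaries 1 and 2.** Corollary 1 follows from Theorem 1, since the least solution of a complete bounding form is optimal.

For Corollary 2, let $f_k$ be the form $y_k$ of (3) with $z=0$. Every column is then valid for the linear relaxation of (2). A step adds nonnegative multiples of the bounds $f_i\ge\ell_i$ to a column, divides by $B_{kj}$, and rounds up. It is therefore a Chvátal–Gomory cut. At the end, either $f_1=x_1\ge\ell_1$ is the optimal bound, or the bounds contradict a column with no positive entry.

Now let any $m$ integer forms be given, and let $\varepsilon>0$ be small and rational. If the forms are dependent, let $P$ be the single point $\mathbf 1+\varepsilon r$, where $r\ne0$ is a rational vector on which they all vanish. Otherwise let $r_1,\dots,r_m$ be the dual basis, and let $P$ be the segment from $\mathbf 1+\varepsilon r_1$ to $\mathbf 1+\varepsilon r_2$.

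In both cases $P$ lies in the box and contains no integer point. Each form $f$ has the integer minimum $f(\mathbf 1)$ on $P$, so no cut of the permitted kind removes any point of $P$. ∎

**Proof of Theorem 3.** Let $r_1,\dots,r_m$ be the rows of $R$. An inequality with normal $a$ is Horn in $y$ exactly when $a\cdot r_i>0$ for at most one $i$. General passes never remove a feasible integer point. Integer translations do not affect the argument, so we allow negative lower bounds in the examples.

*Part (i).* For each $v\in\{0,1\}^m$ other than $\mathbf 1$, we shall choose an integer vector $a_v$ that is positive where $v_i=0$ and negative where $v_i=1$. For $\varepsilon=1/2,1/3,\dots$, consider

$$\text{Minimize }\sum_iw_i\quad\text{subject to}\quad a_v\cdot(w-v)\ge\varepsilon\ \ (v\ne\mathbf 1),\qquad -1\le w_i\le2 .$$

Call the relaxation $P_\varepsilon$. Given an integer point $w$, define $v$ by $v_i=1$ if $w_i\ge1$ and $v_i=0$ otherwise. If $v\ne\mathbf 1$, then $a_v\cdot(w-v)\le0$. So every feasible integer point has $w\ge\mathbf 1$. The point $\mathbf 1$ is interior to $P_\varepsilon$, and the optimum is $m$.

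Suppose that for every $\varepsilon$ some general pass solves this problem. Then every $v\ne\mathbf 1$ violates an inequality of the chosen Horn system. Otherwise the whole segment from $\mathbf 1$ to $v$ would satisfy the added inequalities, and its points near $\mathbf 1$ would remain in $Q$ with objective value less than $m$.

Let $\gamma_v^\varepsilon$ be the unit normal of such an inequality, so that $\gamma_v^\varepsilon\cdot(w-v)>0$ on $P_\varepsilon$. Along a subsequence, all the $\gamma_v^\varepsilon$ converge to limits $\gamma_v$, and the normalized rows of $R$ converge to unit vectors $\rho_1,\dots,\rho_m$. Each $\rho_i$ has nonnegative coordinate sum, because $Rb\ge0$.

At $v$, every constraint of $P_0$ other than the one indexed by $v$ holds strictly. So if $a_v\cdot h>0$, there is a $\theta>0$ such that $v+\theta h\in P_\varepsilon$ for all small $\varepsilon$. Hence $\gamma_v\cdot h\ge0$ for every such $h$, and $\gamma_v$ is a positive multiple of $a_v$. The Horn property passes to the limit, and we obtain

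$$\text{(6)}\qquad\text{for each }v\ne\mathbf 1,\quad a_v\cdot\rho_i>0\ \text{ for at most one } i .$$

We now choose the $a_v$ so that (6) is impossible.

For $m\ge4$, take $a_v=\mathbf 1-2v$. These are all the sign vectors except $-\mathbf 1$. By flipping the sign at a nonzero coordinate of $\rho_i$, we see that at least half of all sign vectors have nonzero product with $\rho_i$. By symmetry, at least $2^{m-2}$ have positive product, and $-\mathbf 1$ is not among these. Since $m2^{m-2}>2^m-1$, this contradicts (6).

For $m=3$, take

$$a_{011}=(4,-2,-1),\qquad a_{001}=(1,1,-1),\qquad a_{101}=(-2,4,-1),$$

$$a_{100}=(-1,1,1),\qquad a_{010}=(1,-1,1),$$

and $a_v=\mathbf 1-2v$ for the other two vertices. Write $\rho_i=\theta\mathbf 1+(s,t,-s-t)$, where $\theta\ge0$. The products of $\rho_i$ with the five displayed vectors equal $\theta$ plus the products of $(s,t)$ with

$$(5,-1),\quad(2,2),\quad(-1,5),\quad(-2,0),\quad(0,-2).$$

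These five vectors are in counterclockwise order, and the angle from each to the second one after it is less than $180^\circ$. So every open half-plane through the origin contains at least two of them. If $(s,t)=0$, then $\theta>0$ and all five products are positive. Each $\rho_i$ thus has positive product with at least two of the five $a_v$. Since $3\cdot2>5$, this again contradicts (6).

*Part (ii).* The integer variables are $p_1,\dots,p_6,s,t$. Put $\xi_i=2p_i+s-1$, and consider

$$\text{Minimize }t\quad\text{subject to}\quad \|\xi\|_1\le 6t/H,\qquad |s|\le t/H,\qquad t\le H .$$

The first two conditions amount to $64+2$ linear constraints. The bounds $-3\le p_i\le4$, $-1\le s\le1$ and $t\ge0$ are implied.

We work in the coordinates $(\xi,s,t)$. The integer points of the problem are then the integer vectors with every $\xi_i\equiv s+1\pmod 2$. If such a point satisfied the constraints with $t<H$, it would have $s=0$ and every $\xi_i$ odd. This gives $\|\xi\|_1\ge6>6t/H$, which is impossible.

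Let $K=\{(\xi,s):\|\xi\|_1\le6,\ |s|\le1\}$. The vertices $(\pm6e_i,\pm1,H)$ of $K\times\{H\}$ are feasible integer points. So the optimum is $H$, and $Q$ always contains $K\times\{H\}$.

Write $o_h=(0,0,H-h)$. Initially $o_H\in Q$. We prove the following claim.

> If $h$ is a positive multiple of 16 and $o_h\in Q$, then $o_{h/16}\in Q$ after any general pass.

The claim implies that $o_1\in Q$ after $k$ passes, so that the problem is not yet solved.

Call $q$ a *test vector* if $q=(-\sigma,0)$ with $\sigma\in\{\pm1\}^6$, or $q=(0,-\delta)$ with $\delta=\pm1$. In either case $\pm q\in K$, and $(q,H-h/8)$ is an integer point. Suppose that this point violates an inequality

$$\gamma\cdot(\xi,s)+\eta(t-H)\ge\beta$$

that is valid on $Q$. Write $\gamma=(\gamma_\xi,\gamma_s)$, $\mu=\|\gamma_\xi\|_\infty$ and $W=6\mu+|\gamma_s|$. The minimum of $\gamma$ on $K$ is $-W$. Validity on $K\times\{H\}$ and at $o_h$ therefore gives

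$$\gamma\cdot q-\eta h/8<\beta\le\min(-W,\,-\eta h).$$

Since $\gamma\cdot q\ge-W$, the first term of the minimum shows that $\eta>0$. The second shows that $7\eta h/8<-\gamma\cdot q\le W$. Together they give

$$\text{(7)}\qquad E:=W+\gamma\cdot q<\eta h/8<W/7 .$$

We draw a consequence for vectors $\rho=(\rho_\xi,\rho_s)\in\mathbb R^7$ in each of the two cases.

- Let $q=(-\sigma,0)$. Then $E=\|\gamma-\mu(\sigma,0)\|_1$ and $W\le6\mu+E$, so (7) gives $E<\mu$. Hence $\gamma\cdot\rho>0$ whenever $\sigma\cdot\rho_\xi\ge\|\rho\|_\infty>0$.
- Let $q=(0,-\delta)$. Then (7) forces $\delta\gamma_s>0$, so $E=6\mu$ and $36\mu<|\gamma_s|$. Hence $\gamma\cdot\rho>0$ whenever $\delta\rho_s=\|\rho\|_\infty>0$.

Say that $q$ *catches* $\rho$ when the stated condition on $\rho$ holds. This relation does not depend on the inequality.

Express the eight rows of $R$, as direction vectors in the present coordinates, in the form $(\rho^i,\tau_i)$. We have $\tau_i\ge0$ because $Rb\ge0$. By independence, at least seven of the $\rho^i$ are nonzero. Among these, either three have $|\rho_s|=\|\rho\|_\infty$, or five have $\|\rho_\xi\|_\infty=\|\rho\|_\infty$.

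In the first case, two of the three have the same sign in $\rho_s$, and one test vector catches both.

In the second case, consider one of the five. Flipping $\sigma$ at a largest coordinate of $\rho_\xi$ changes $\sigma\cdot\rho_\xi$ by $2\|\rho\|_\infty$. So at least 32 sign vectors have $|\sigma\cdot\rho_\xi|\ge\|\rho\|_\infty$, and by symmetry at least 16 test vectors $(-\sigma,0)$ catch $\rho$. Since $5\cdot16>64$, again one test vector catches two of the $\rho^i$.

Fix a test vector $q$ that catches two of them. Any valid inequality violated by $(q,H-h/8)$ has $\gamma\cdot\rho^i+\eta\tau_i>0$ for those two indices, so it is not Horn. Thus this integer point satisfies the chosen Horn system, and hence all the added inequalities.

The point $(-q,H)\in K\times\{H\}$ satisfies them too. So does the midpoint of the two points, which is $o_{h/16}$. This midpoint also lies in the old $Q$, between $o_h$ and $(0,0,H)$. The claim follows. ∎

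**Proof of Lemma 5.** Write $y(x)$ for the vector (3) with $z=0$. Initially $\ell=y(0)$. Suppose that $\ell=y(x)$ for an integer point $x$ of the box. Then only columns (e) can be violated.

Any such violation is at most $(M-1)\alpha$, and the positive entry of the column is at least $M\alpha$. So the step raises $\ell_m$ by exactly one. If $x=U$, the method now stops. Otherwise let $k$ be the last index with $x_k<U_k$, and let $x^+$ be the lexicographic successor of $x$ in the box.

For $i=m,\dots,k+1$ in turn, digit $i$ equals $U_i+1$, and column (b) raises $\ell_{i-1}$ by one. This raises digit $i-1$ by one and makes digit $i$ negative. Next, for $i=k+1,\dots,m$, column (a) raises digit $i$ to zero. The digits are now those of $x^+$.

By (5), $y_0(x)=\lceil(M-2)y_m(x)/(M-1)\rceil$ for every integer point of the box. Since $y_m$ has increased and $\ell_0$ has not changed, we now have $z\le0$. If $z<0$, one step on (d) raises $\ell_0$ by exactly $-z$. Thus $\ell=y(x^+)$ after at most $2+2(m-k)$ steps. All intermediate vectors are at most $y(x^+)\le Y$, so no stopping test has intervened.

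At most a fraction $2^{-r}$ of the integer points of the box have their last $r$ digits at the upper bounds. The total number of steps is therefore at most

$$\Big(2+2\sum_{r\ge1}2^{-r}\Big)\prod_i(U_i+1)=4\prod_i(U_i+1).\qquad∎$$

## APPENDIX II

### Earlier Work: Comparison and Contrast

**Bounding forms.** The escalation method, the elemental transformations and the proposal to use derivative constraints are all Glover's [11]. His convergence proof rests on Gomory's [13], and he extended the method in [12]. The least-element property of Horn systems is also the subject of Cottle and Veinott [8].

Unimodular changes of variables were known to give the required sign pattern for special systems. The Hermite normal form handles $m$ independent constraints, as in Bradley's canonical problems [4]. A standard form handles the $m+1$ constraints of a simplex, as used by Dang and van Maaren [9]. Theorem 1 handles any number of constraints together with the objective, and Theorem 3 shows that its cost of one variable is the least possible for $m\ge3$.

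**Reductions.** Lagarias [14] proved that integer feasibility of Horn systems is NP-complete, even with two variables per inequality. Bordeaux, Katsirelos, Narodytska and Vardi [3] proved related hardness results for the propagation of bounds. Some polynomial reduction of integer programming to Horn systems was therefore known to exist. NP-completeness, however, bounds the number of new variables only by a polynomial in $L$. Our reduction has $m+1$ variables and is a unimodular substitution. I know of no earlier result of this kind.

Dang and Ye [10] express integer programming as a monotone fixed-point problem, with a map that is evaluated by linear programming. In Theorem 1 each step evaluates one explicit inequality.

**Cutting planes and running time.** Conforti, De Santis, Di Summa and Rinaldi [6] scan the integer points in lexicographic order, using cuts whose left-hand sides change with the current point. In Corollary 2, the $m+1$ left-hand sides are fixed before the constraints are seen.

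Bhardwaj and Narayanan [2] construct split-cut proofs of polynomial length in every fixed dimension. Luo [15] solves integer programs in deterministic time $2^{O(m)}\mathrm{poly}(L)$. As an algorithm, our single pass does not compete with either. Step-by-step escalation cannot be polynomial even for $m=2$, because its steps are Chvátal–Gomory cuts and the Chvátal rank of a triangle can be exponential in $L$ [16, Ch. 23].

**Borrowed devices.** Positional encoding of a box and large multiples of an artificial variable are classical. The construction of a lattice basis near prescribed directions, in Theorem 2, follows an idea of Davenport; see [5, Ch. I]. The pyramid over a lattice-free base in Theorem 3(ii) is modelled on the example of Cook, Kannan and Schrijver [7].
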